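\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Support Robustness under Diffusion Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion guidance steers a sampler toward a label by giving positive weight to the conditional score and negative weight to the unconditional one. Cao, Wu and Chandramoorthy proved that, with exact scores and for mixtures on disjoint convex bodies, guided trajectories approach the support of the target component. Their result covers DDIM and DDPM, both in continuous time and under the exponential integrator.

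We give a short, self-contained proof of all four statements from one contraction inequality. Its only analytic input is a bound on the length of the unconditional score, which follows from Jensen's inequality. The proof never decomposes the mixture, and it needs no assumption on the other components. It also gives the explicit step-size threshold $1/\gamma$, where $\gamma$ is the guidance strength.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Score-based diffusion models} turn Gaussian noise into data by running a noising process backward \cite{song2021}. The two standard samplers are the deterministic DDIM \cite{ddim} and the stochastic DDPM \cite{ddpm}. To generate data with a given label, \emph{diffusion guidance} \cite{dhariwal,cfg} drives either sampler by $\gamma$ times the conditional score minus $\gamma-1$ times the unconditional score. For $\gamma>1$ the output need not follow the conditional law, and one may fear that the negative term keeps it away from the support of that law.

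Cao, Wu and Chandramoorthy \cite{cwc} showed that this does not happen for mixtures on disjoint convex bodies. Their main theorem says that the guided ODE approaches the target support $K$ from every initial point. Three companion theorems treat its discretization, the guided SDE, and the discretized SDE. Their proof locates the posterior mean of every component and then estimates the posterior weights of the components. This raises a question:

\begin{center}
\emph{How much must one know about the unconditional score to prove support robustness?}
\end{center}

A bound on its length is enough. Consider a point at distance $r$ from $K$, and rescale the scores so that they are displacements to posterior means. The conditional score reduces the distance at speed at least $r$, because $K$ is convex. The unconditional score has length at most $r+o(1)$, because there is data at distance $r$. The net speed toward $K$ is therefore at least $\gamma r-(\gamma-1)r-o(1)=r-o(1)$.

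\subsection{Main contributions}

\begin{itemize}
\item \textbf{A short proof of the main theorem.}
The proof in \cite{cwc} uses a volume bound for convex bodies, a Laplace-type estimate comparing tilted means with projections, a time-dependent partition of the labels into three classes, and bounds on posterior weights. One application of Jensen's inequality (Lemma \ref{lem:length}) replaces all of these. Convexity and the triangle inequality then give a one-step contraction (Lemma \ref{lem:step}).

\item \textbf{The same proof for all four samplers.}
The contraction holds for steps of finite size, so there is no discretization error to estimate. Noise is removed path by path, by a translation. This avoids the smoothing of $K$, the curvature bounds, the SDE comparison theorem, and the upcrossing and Robbins--Siegmund arguments of \cite{cwc}.

\item \textbf{Weaker hypotheses.}
The other components may be arbitrary and may overlap the target. The target needs neither a density nor an interior point. The step-size threshold, which in \cite{cwc} may depend on the data, can be taken to be $1/\gamma$.
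\end{itemize}

\subsection{Related works}

\paragraph{Support robustness under guidance.}
A one-dimensional case was analyzed in \cite{chidambaram}. We keep the framework of \cite{cwc}: the rescaled variable, the distance to $K$ as a Lyapunov function, and the picture of an attraction that dominates a repulsion.

Two other approaches apply in continuous time. Azangulov et al.\ \cite[Theorem 3]{azangulov} prove support recovery for the guided SDE with compactly supported data, using It\^o's formula, Girsanov's theorem and the Donsker--Varadhan formula. They need no convexity, but their argument relies on the noise, and their theorem covers neither the ODE nor the discrete samplers. Liu and Zuazua \cite[Theorems 2.3 and 3.3, Corollary 3.7]{liu} use a limiting differential inclusion and entropy estimates to show that trajectories accumulate at equilibria. For nested supports, they show that an equilibrium outside the target has more than one nearest point in it. This yields the two continuous-time statements under a small-ball condition on the whole data law, which \cite{cwc} does not assume. The inclusion of supports that they exploit in the zero-noise limit is also what drives Lemma \ref{lem:length}. Finally, Cai, Su and Wang \cite{cai} prove attraction to inflated convex hulls and local clusters for guided flow matching and its Euler scheme.

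\paragraph{Sources of the ingredients.}
Without guidance, attraction to the convex hull of the data follows from the fact that the posterior mean lies in that hull; see \cite{wan}, and \cite{cai} for Euler steps. Permenter and Yuan \cite{permenter} view DDIM as approximate descent on the squared distance to the data. The Jensen bound on a Gaussian score in terms of the log-density is known from empirical Bayes theory \cite{jiang,saha}; see also \cite[Lemma 39]{gupta}. Absorbing the tail of a convergent noise series into the state is a standard device in stochastic approximation \cite{kushner}. Our contribution is to combine these ideas into Lemma \ref{lem:step} and to show that this lemma suffices.

\subsection{Organization}

Section \ref{sec:background} defines the samplers. Sections \ref{sec:ddim} and \ref{sec:ddpm} state the theorems and rewrite the dynamics, and Section \ref{sec:discussion} discusses the limits of the method. Appendix \ref{app:lemmas} proves three elementary lemmas, from which Appendices \ref{app:ddim} and \ref{app:ddpm} deduce the theorems. No result of the works cited above is assumed.

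\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\cB(a,\varepsilon)$ for the open ball. For the target support $K$ we abbreviate $\rho(z)=\dist(z,K)$. The function $\rho$ is $1$-Lipschitz, and it is convex when $K$ is convex.

\section{Background}\label{sec:background}

\subsection{Score-based diffusion models}

Let $X_0$ have law $p_0$ on $\R^d$, and fix a horizon $T>0$. After time $\tau>0$, the Ornstein--Uhlenbeck process started at $X_0$ has the law of
\[
X_\tau=\lambda_\tau X_0+\sigma_\tau Z,\qquad \lambda_\tau=e^{-\tau},\qquad \sigma_\tau=\sqrt{1-e^{-2\tau}},
\]
where $Z$ is an independent standard Gaussian vector. We write $p_\tau$ for the density of $X_\tau$. The \emph{score} is $\nabla\log p_\tau$.

\subsection{Controllable generation with diffusion guidance}

Suppose that $X_0$ carries a label $Y$, with $Z$ independent of $(X_0,Y)$. Let $\eta_0$ be the target label, and let $p_{\eta_0}$ be the law of $X_0$ given $Y=\eta_0$. The \emph{guided score} of strength $\gamma$ is
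\begin{equation}\label{eq:score}
S_\tau(x)=\nabla\log p_\tau(x)+\gamma\nabla\log p_\tau(\eta_0\mid x)
=\gamma\nabla\log p_\tau(x\mid\eta_0)-(\gamma-1)\nabla\log p_\tau(x),
\end{equation}
where the second equality is Bayes' rule. On $0\le t<T$, guided DDIM and guided DDPM are, respectively,
\begin{align}
\dd x_t&=\big(x_t+S_{T-t}(x_t)\big)\,\dd t,\label{eq:ode}\\
\dd x_t&=\big(x_t+2S_{T-t}(x_t)\big)\,\dd t+\sqrt2\,\dd B_t,\label{eq:sde}
\end{align}
with $B$ a standard Brownian motion. On a grid $(t_k)$ with steps $\Delta_k=t_{k+1}-t_k$, their exponential integrators are
\begin{align}
\hat x_{k+1}&=e^{\Delta_k}\hat x_k+(e^{\Delta_k}-1)\,S_{T-t_k}(\hat x_k),\label{eq:ode-d}\\
\hat x_{k+1}&=e^{\Delta_k}\hat x_k+2(e^{\Delta_k}-1)\,S_{T-t_k}(\hat x_k)+\sqrt{e^{2\Delta_k}-1}\,Z_k,\label{eq:sde-d}
\end{align}
where the $Z_k$ are independent standard Gaussian vectors.

\section{Results for DDIM}\label{sec:ddim}

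\subsection{Summary of main results}

\begin{ass}\label{ass:target}
The label $\eta_0$ has positive probability, and the support $K$ of $p_{\eta_0}$ is compact and convex.
\end{ass}

In \cite{cwc}, $p_0=\sum_\eta w_\eta p_\eta$ is a finite mixture of densities on disjoint compact convex sets $K_\eta$ with nonempty interiors, where $w_{\eta_0}>0$ and $\inf_{K_{\eta_0}}p_{\eta_0}>0$. Such a set is the closure of its interior, so Assumption \ref{ass:target} holds with $K=K_{\eta_0}$. The following statement therefore contains the main theorem of \cite{cwc}.

\begin{thm}\label{thm:ode}
Let Assumption \ref{ass:target} hold and let $\gamma\ge1$. Every solution of \eqref{eq:ode}, from any $x_0\in\R^d$, satisfies
\[
\lim_{t\to T^-}\dist(x_t,K)=0.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:ode}.
\end{proof}

For the discrete samplers we use the same grids as \cite{cwc}.

\begin{ass}\label{ass:grid}
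The times $0=t_0<t_1<\cdots$ converge to $T$, and for some $\kappa\in(0,1)$ every step satisfies $\Delta_k\le\kappa\min\{1,T-t_{k+1}\}$.
\end{ass}

\begin{thm}\label{thm:ode-d}
Let $\gamma\ge1$, and let Assumptions \ref{ass:target} and \ref{ass:grid} hold with $\kappa\le1/\gamma$. From any $\hat x_0\in\R^d$, the iterates \eqref{eq:ode-d} satisfy
\[
\lim_{k\to\infty}\dist(\hat x_k,K)=0.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:ode-d}.
\end{proof}

\subsection{Intuition: one attraction and one repulsion}

Put $s_\tau=\sigma_\tau/\lambda_\tau$, which tends to $0$ with $\tau$. The conditional and unconditional posterior means of $X_0$ given $X_\tau=\lambda_\tau z$ are
\[
m_\tau(z)=\frac{\int u\,e^{-\norm{u-z}^2/(2s_\tau^2)}\,p_{\eta_0}(\dd u)}{\int e^{-\norm{u-z}^2/(2s_\tau^2)}\,p_{\eta_0}(\dd u)},
\qquad
\bar m_\tau(z)=\frac{\int u\,e^{-\norm{u-z}^2/(2s_\tau^2)}\,p_0(\dd u)}{\int e^{-\norm{u-z}^2/(2s_\tau^2)}\,p_0(\dd u)}.
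\]
Because of the Gaussian factor, both are finite and smooth in $(\tau,z)\in(0,\infty)\times\R^d$. Differentiation under the integral gives $\nabla\log p_\tau(\lambda_\tau z)=\lambda_\tau\sigma_\tau^{-2}(\bar m_\tau(z)-z)$, and likewise for the conditional score. Hence \eqref{eq:score} becomes
\begin{equation}\label{eq:G}
S_\tau(\lambda_\tau z)=\frac{\lambda_\tau}{\sigma_\tau^2}\,G_\tau(z),
\qquad
G_\tau(z)=\gamma\big(m_\tau(z)-z\big)-(\gamma-1)\big(\bar m_\tau(z)-z\big).
\end{equation}
In the variables $z_t=x_t/\lambda_{T-t}$ and $\hat z_k=\hat x_k/\lambda_{T-t_k}$, the samplers \eqref{eq:ode} and \eqref{eq:ode-d} read
\begin{align}
\dot z_t&=a(t)\,G_{T-t}(z_t), & a(t)&=\sigma_{T-t}^{-2},\label{eq:z}\\
\hat z_{k+1}&=\hat z_k+h_k\,G_{T-t_k}(\hat z_k), & h_k&=(1-e^{-\Delta_k})\,\sigma_{T-t_k}^{-2}.\label{eq:z-d}
\end{align}
By convexity, $\rho(\lambda z)\le\lambda\rho(z)+(1-\lambda)\rho(0)$ for $0\le\lambda\le1$. Since $\lambda_{T-t}\to1$, \emph{it suffices to prove each theorem in the rescaled variable}.

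The first term of $G_\tau$ attracts $z$ to a point of $K$. The second may point in any direction, but its length is at most $(\gamma-1)(\rho(z)+\omega(\tau))$, where $\omega(\tau)\to0$ as $\tau\to0$ (Lemma \ref{lem:length}). We will deduce that, wherever the derivative exists,
\begin{equation}\label{eq:key}
\frac{\dd}{\dd t}\rho(z_t)\le a(t)\big[(\gamma-1)\,\omega(T-t)-\rho(z_t)\big].
\end{equation}

\begin{rem}
Inequality \eqref{eq:key} also recovers the contraction rate in \cite{cwc}. If $\rho(z_t)\ge\varepsilon$ and $t$ is so close to $T$ that $(\gamma-1)\omega(T-t)\le3\varepsilon/4$, then its right-hand side is at most $-\rho(z_t)/(4\sigma_{T-t}^2)$.
\end{rem}

\section{Results for DDPM}\label{sec:ddpm}

\subsection{Summary of main results}

\begin{thm}\label{thm:sde}
Let Assumption \ref{ass:target} hold and let $\gamma\ge1$. Every solution of \eqref{eq:sde}, from any $x_0\in\R^d$, satisfies
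\[
\lim_{t\to T^-}\dist(x_t,K)=0\quad\text{almost surely.}
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:sde}.
\end{proof}

\begin{thm}\label{thm:sde-d}
Let $\gamma\ge1$, and let Assumptions \ref{ass:target} and \ref{ass:grid} hold with $\kappa\le1/\gamma$. From any $\hat x_0\in\R^d$, the iterates \eqref{eq:sde-d} satisfy
\[
\lim_{k\to\infty}\dist(\hat x_k,K)=0\quad\text{almost surely.}
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:sde-d}.
\end{proof}

\subsection{Intuition: adding the remaining noise in advance}

The same rescaling turns \eqref{eq:sde} and \eqref{eq:sde-d} into
\begin{align}
z_t&=z_0+\int_0^t 2a(v)\,G_{T-v}(z_v)\,\dd v+M_t, & M_t&=\sqrt2\int_0^t e^{T-v}\,\dd B_v,\label{eq:zs}\\
\hat z_{k+1}&=\hat z_k+2h_k\,G_{T-t_k}(\hat z_k)+\xi_k, & \xi_k&=\sqrt{e^{2(T-t_k)}-e^{2(T-t_{k+1})}}\;Z_k.\label{eq:zs-d}
\end{align}
The drift is singular at time $T$, but the noise is not, so the noise still to come tends to zero. If we add it to the current state, we obtain a path $y$ whose increments contain only drift. That drift is evaluated at $z$ rather than at $y$. Since $\norm{y-z}\to0$, this only adds another vanishing term to $\omega$ in \eqref{eq:key}. The path $y$ depends on the future, which is harmless because the rest of the argument is deterministic.

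\section{Discussion}\label{sec:discussion}

The proof uses two facts: the conditional posterior mean lies in the convex set $K$, and $p_0$ gives positive mass to every ball centered in $K$. It has two limitations.

\begin{itemize}
\item \textbf{Convexity.}
This hypothesis cannot simply be deleted from Theorem \ref{thm:ode}. If $p_0$ and $p_{\eta_0}$ are symmetric under $x\mapsto-x$ and $0\notin K$, then $x_t\equiv0$ solves \eqref{eq:ode}; compare \cite[Remark 2.7]{liu}. For nonconvex targets, see \cite{azangulov,cai,liu}.

\item \textbf{Score errors.}
Like \cite{cwc}, we assume exact scores. The argument uses pointwise bounds, and it does not address errors that are small only on average.
\end{itemize}

\appendix

\section{Technical lemmas}\label{app:lemmas}

Throughout the appendices, Assumption \ref{ass:target} holds and $\gamma\ge1$.

\begin{lem}[Length of the repulsion]\label{lem:length}
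There is a function $\omega\colon(0,\infty)\to[0,\infty)$, with $\omega(\tau)\to0$ as $\tau\to0$, such that
\[
\norm{\bar m_\tau(z)-z}\le\rho(z)+\omega(\tau)\qquad\text{for all }z\in\R^d\text{ and }\tau>0.
\]
\end{lem}

\begin{lem}[One-step contraction]\label{lem:step}
For all $y,z\in\R^d$, $\tau>0$ and $0\le h\le1/\gamma$,
\[
\rho\big(y+hG_\tau(z)\big)\le(1-h)\,\rho(y)+h\big[(\gamma-1)\,\omega(\tau)+(2\gamma-1)\norm{y-z}\big].
\]
\end{lem}

The last lemma is a standard form of Gr\"onwall's inequality.

\begin{lem}\label{lem:gronwall}
\leavevmode
\begin{enumerate}
\item[(a)] On $[0,T)$, let $r\ge0$ be locally Lipschitz and let $\alpha\ge0$ be continuous with $\int_0^T\alpha=\infty$. If $r'\le\alpha\,(\beta-r)$ almost everywhere and $\beta(t)\to0$ as $t\to T^-$, then $r(t)\to0$.
\item[(b)] Let $r_k\ge0$. If $0\le\alpha_k\le1$ and $r_{k+1}\le(1-\alpha_k)r_k+\alpha_k\beta_k$ for all large $k$, where $\sum_k\alpha_k=\infty$ and $\beta_k\to0$, then $r_k\to0$.
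\end{enumerate}
\end{lem}

\subsection{Proof of Lemma \ref{lem:length}}

For $\varepsilon>0$, let $b(\varepsilon)=\inf_{c\in K}p_0(\cB(c,\varepsilon))$. This number is positive. Indeed, cover $K$ by finitely many balls of radius $\varepsilon/2$ centered in $K$. Each has positive $p_0$-mass by Assumption \ref{ass:target}, and every $\cB(c,\varepsilon)$ with $c\in K$ contains one of them.

Fix $z$ and $\tau$, and consider the convex function $f(u)=e^{\norm{u-z}^2/(2s_\tau^2)}$. By definition, $\bar m_\tau(z)$ is the mean of the probability measure proportional to $p_0(\dd u)/f(u)$. Jensen's inequality for this measure gives
\[
f\big(\bar m_\tau(z)\big)\le\frac{1}{\int f(u)^{-1}\,p_0(\dd u)}\le\frac{e^{(\rho(z)+\varepsilon)^2/(2s_\tau^2)}}{b(\varepsilon)}.
\]
For the second inequality, restrict the integral to the $\varepsilon$-ball around the point of $K$ nearest to $z$. Taking logarithms and then square roots yields
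\[
\norm{\bar m_\tau(z)-z}\le\rho(z)+\varepsilon+s_\tau\sqrt{2\log(1/b(\varepsilon))}.
\]
Let $\omega(\tau)$ be the infimum over $\varepsilon>0$ of the sum of the last two terms. Since $s_\tau\to0$, we have $\limsup_{\tau\to0}\omega(\tau)\le\varepsilon$ for every $\varepsilon>0$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

By \eqref{eq:G},
\[
y+hG_\tau(z)=\big[(1-\gamma h)\,y+\gamma h\,m_\tau(z)\big]+\gamma h\,(y-z)-(\gamma-1)h\,\big(\bar m_\tau(z)-z\big).
\]
The point $m_\tau(z)$ is the mean of a probability measure on $K$, so it lies in $K$. By convexity, the point in square brackets is within distance $(1-\gamma h)\rho(y)$ of $K$. The triangle inequality and Lemma \ref{lem:length} now give
\[
\rho\big(y+hG_\tau(z)\big)\le(1-\gamma h)\,\rho(y)+\gamma h\norm{y-z}+(\gamma-1)h\,\big(\rho(z)+\omega(\tau)\big).
\]
Substituting $\rho(z)\le\rho(y)+\norm{y-z}$ proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:gronwall}}

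Fix $\varepsilon>0$, and start late enough that $\beta\le\varepsilon$ from then on. In (a), the function $(r(t)-\varepsilon)\exp\big(\int_0^t\alpha\big)$ is then nonincreasing. In (b), the positive parts satisfy $(r_{k+1}-\varepsilon)_+\le e^{-\alpha_k}(r_k-\varepsilon)_+$ for large $k$. In both cases $\limsup r\le\varepsilon$. \qed

\section{Proofs for guided DDIM}\label{app:ddim}

\subsection{Proof of Theorem \ref{thm:ode}}\label{app:ode}

The path $z$ is $C^1$, so $\rho(z_t)$ is locally Lipschitz. By \eqref{eq:z}, $z_{t+\delta}=z_t+\delta a(t)G_{T-t}(z_t)+o(\delta)$ as $\delta\downarrow0$. Lemma \ref{lem:step} with $y=z=z_t$ and $h=\delta a(t)$ gives
\[
\rho(z_{t+\delta})\le\rho(z_t)+\delta\,a(t)\big[(\gamma-1)\,\omega(T-t)-\rho(z_t)\big]+o(\delta),
\]
which proves \eqref{eq:key}. Since $a(t)\ge1/(2(T-t))$, we have $\int_0^Ta=\infty$. Lemma \ref{lem:gronwall}(a) gives $\rho(z_t)\to0$. \qed

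\subsection{Proof of Theorem \ref{thm:ode-d}}\label{app:ode-d}

Put $\theta_k=\Delta_k/(T-t_k)$. Assumption \ref{ass:grid} gives $\theta_k\le\kappa/(1+\kappa)<1/\gamma$. The series $\sum_k\theta_k$ diverges, because every tail satisfies $\sum_{k\ge n}\theta_k\ge\sum_{k\ge n}\Delta_k/(T-t_n)=1$. Since $\Delta_k$ and $T-t_k$ tend to zero, the definition of $h_k$ shows that $2h_k/\theta_k\to1$. Hence
\begin{equation}\label{eq:h}
2h_k\le1/\gamma\quad\text{for all large }k,\qquad\text{and}\qquad\sum_kh_k=\infty.
\end{equation}
For large $k$, equation \eqref{eq:z-d} and Lemma \ref{lem:step} with $y=z=\hat z_k$ give
\[
\rho(\hat z_{k+1})\le(1-h_k)\,\rho(\hat z_k)+h_k(\gamma-1)\,\omega(T-t_k).
\]
Lemma \ref{lem:gronwall}(b) gives $\rho(\hat z_k)\to0$. \qed

\section{Proofs for guided DDPM}\label{app:ddpm}

\subsection{Proof of Theorem \ref{thm:sde}}\label{app:sde}

Almost surely, $z$ is continuous and satisfies \eqref{eq:zs} on $[0,T)$, and $M$ is continuous on the closed interval $[0,T]$. Fix such a path and put $y_t=z_t+M_T-M_t$. Then $\norm{y_t-z_t}\to0$ as $t\to T^-$, and $y$ is $C^1$ with $\dot y_t=2a(t)G_{T-t}(z_t)$.

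Apply Lemma \ref{lem:step} to $(y_t,z_t)$ with $h=2\delta a(t)$, and let $\delta\downarrow0$ as in Appendix \ref{app:ode}. For almost every $t$,
\[
\frac{\dd}{\dd t}\rho(y_t)\le2a(t)\big[(\gamma-1)\,\omega(T-t)+(2\gamma-1)\norm{y_t-z_t}-\rho(y_t)\big].
\]
Lemma \ref{lem:gronwall}(a) gives $\rho(y_t)\to0$, and therefore $\rho(z_t)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:sde-d}}\label{app:sde-d}

The vectors $\xi_k$ in \eqref{eq:zs-d} are independent and centered, and $\sum_k\mathbb{E}\norm{\xi_k}^2=d(e^{2T}-1)$ by telescoping. By Kolmogorov's convergence theorem, a series of independent centered variables with summable variances converges almost surely. Fix an outcome for which $\sum_k\xi_k$ converges, and put $y_k=\hat z_k+\sum_{j\ge k}\xi_j$. Then $\norm{y_k-\hat z_k}\to0$ and $y_{k+1}=y_k+2h_kG_{T-t_k}(\hat z_k)$.

By \eqref{eq:h} and Lemma \ref{lem:step}, for all large $k$,
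\[
\rho(y_{k+1})\le(1-2h_k)\,\rho(y_k)+2h_k\big[(\gamma-1)\,\omega(T-t_k)+(2\gamma-1)\norm{y_k-\hat z_k}\big].
\]
Lemma \ref{lem:gronwall}(b) gives $\rho(y_k)\to0$, and therefore $\rho(\hat z_k)\to0$. \qed

\end{document}
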